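# Exact Limits on Reusing Operational Testing Across Versions of a Safety-Critical System

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context**: Conservative Bayesian Inference (CBI) lets a safety claim for a new version draw on tests of an older one, given partial confidence that the new version is "no worse". Zhao et al. (2020) found that, past some point, more failure-free miles of the old version *increase* the testing required of the new one.

**Objective**: We ask how far any method can reduce this testing, given the same beliefs.

**Method**: Assuming Poisson failures, we compare all adaptive, randomised certification procedures. A procedure is *sound* if, under every prior consistent with the beliefs, a system meets its bound with the required confidence given that it was certified. CBI conditions on the whole test record, and is a special case.

**Results**: For any network of "no worse than" beliefs, a shortest-path formula gives the exact limit on expected mileage for sound procedures that always certify when all systems are at the engineering goal. For successive releases sharing a fixed total doubt, with initial confidence at most the required confidence, this mileage stays bounded as the releases multiply. CBI's failure-free mileage instead grows exponentially once the total doubt exceeds an explicit, sharp threshold. Under fixed test budgets, the two-version bound of Zhao et al. is optimal exactly up to its turning point.

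**Conclusion**: The penalty for "too good to be true" evidence is a cost of conditioning on the whole record. It can be removed if assurance may rest on passing a test agreed in advance.

## 1. Introduction

Safety-critical systems such as autonomous vehicles (AVs) are updated often, and demonstrating very low failure rates by operational testing is expensive [2]. Assessors therefore want to reuse evidence from earlier versions, other cities and simulators.

Zhao et al. [1] formalised this reuse for two versions. The assessor has confidence $\theta$ that version A meets an engineering goal, and confidence $\phi$ that version B is no worse than A. CBI reports the lowest posterior confidence in B over all priors with these properties. As A's failure-free mileage grows, the mileage required of B first falls and then rises without bound. The authors also consider an assessor who would rather discard the evidence about A.

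Their bound is tight for an assessor who conditions on the whole record. However, it leaves open:

*a) whether a different use of the tests could do better*, and by how much;

*b) what happens with many related systems*, and in particular over a long series of releases.

We study these questions for procedures that guarantee the required confidence *given the certificate*, under every admissible prior. Our contributions are:

*1)* For any network of beliefs, we give a lower bound on expected mileage and a procedure that matches it (Theorem 1). The bound covers all sound procedures that always certify when every system is at the engineering goal. For a series of releases we find the optimum in closed form (Theorem 2).

*2)* We show that applying CBI to every release can cost exponentially more than this optimum. We locate the threshold exactly for failure-free records. Beyond a second threshold, the cost is exponential on every record (Theorem 3).

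*3)* For a series of versions with fixed test budgets, we characterise when no procedure improves on CBI. For two versions we also find the limiting optimal risk and its exact exponential rate of convergence (Theorem 4).

Section 2 sets out the model. Sections 3, 4 and 5 present the three contributions, with proofs in the appendices. Section 6 warns against misreading them. Sections 7 and 8 cover related work and conclusions.

## 2. Operational testing & certification procedures

Let $V$ be a finite set of systems. System $v$ has an unknown failure rate $X_v\ge p_l$. Given the rates, failures form independent Poisson processes in mileage. This is the continuous form of the Bernoulli model in [1], with $e^{-xn}$ in place of $(1-x)^n$.

The engineering goal is $\epsilon$, the required bound is $p$, and $0<p_l<\epsilon<p$. The required confidence is $c\in(0,1)$. We write

$$\kappa=\frac{1-c}{c},\qquad a=\epsilon-p_l,\qquad b=p-\epsilon,\qquad D=b-\epsilon\ln\frac p\epsilon\in(0,b).$$

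*a) Beliefs.* Add a node $o$ with $X_o=\epsilon$. A belief is an arc $(u,v)$, with $v\in V$, that carries a *doubt* $d_{uv}\in[0,1]$ and asserts
$$Pr(X_v>X_u)\le d_{uv}.$$
The arc is *violated* if $X_v>X_u$. A prior is *admissible* if it satisfies all the beliefs. Cycles are allowed, so two-way claims of equivalence are included.

Let $\delta(u,v)$ be the least total doubt along a directed path from $u$ to $v$. It is $0$ if $u=v$, and $\infty$ if there is no path. The union bound gives
$$Pr(X_v>X_u)\le\delta(u,v).\tag{1}$$
We put $\Delta_t=\delta(o,t)$.

*b) Procedures.* A procedure performs a sequence of runs. Each run drives one system until its next failure or for a chosen finite distance, whichever comes first. Choices may depend on earlier results and on independent random numbers. After finitely many runs the procedure may certify a system $t$. We call this event $C_t$.

Let $P_x,\mathbb E_x$ refer to known rates $x$, with subscript $\epsilon$ when all rates equal $\epsilon$. Let $K_v,N_v$ be the failures and miles recorded for $v$ when the certificate is issued. The likelihood of that record is proportional to $\prod_vx_v^{K_v}e^{-x_vN_v}$, so

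$$P_x(C_t)=\mathbb E_\epsilon\Big[\mathbf 1_{C_t}\prod_v(x_v/\epsilon)^{K_v}e^{-(x_v-\epsilon)N_v}\Big].\tag{2}$$

*c) Guarantees.* The *risk* of a procedure for $t$ is the supremum, over admissible priors, of the odds
$$\frac{Pr(C_t,\ X_t>p)}{Pr(C_t,\ X_t\le p)}.$$
The procedure is *sound* for $t$ if its risk is at most $\kappa$. Equivalently, $Pr(X_t\le p\mid C_t)\ge c$ for every admissible prior. It is *complete* for $t$ if $P_\epsilon(C_t)=1$.

CBI certifies only when the odds given the *whole record* are at most $\kappa$ for every admissible prior. Averaging over records shows that it is sound.

## 3. The least testing for a network of beliefs

For $n\in[0,\infty)^V$, define

$$B_t(\tau)=\{v\in V:\delta(v,t)\le\tau\},\qquad I_t(n)=\int_0^{\Delta_t}\exp\Big(-D\sum_{v\in B_t(\tau)}n_v\Big)\,d\tau .$$

**Theorem 1.** *Let $T\subseteq V$ be a set of target systems, each with $\Delta_t<1$.*

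*(a) Suppose a procedure is sound and complete for $t\in T$, and has finite expected mileages $n_v$ when all rates equal $\epsilon$. Then*
$$I_t(n)\le\kappa(1-\Delta_t).\tag{3}$$

*(b) Suppose $n$ satisfies (3) for all $t\in T$, and let $\eta>0$. Then some procedure is sound for all $t\in T$ and certifies each $t$ almost surely whenever $X_t\le\epsilon$. Its expected mileage on each $v$ is at most $n_v+\eta$ whenever all rates are at most $\epsilon$.*

The proof is in Appendix A. The construction uses Wald's one-sided sequential test [11], which we call the *credit test with threshold $L\ge0$*. A system earns credit $b$ per mile and loses $\ln(p/\epsilon)$ per failure. It passes when its credit reaches $L$. Without failures, this takes $L/b$ miles.

Each $I_t$ is a finite positive combination of exponentials of linear functions. Finding the cheapest test plan is therefore a convex problem.

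**Q1: How much can testing of other systems save?**

The network enters (3) only through the distances to the target. Miles on a system with $\delta(v,t)\ge\Delta_t$ count for nothing. If $\Delta_t>0$ and all other systems are at distance at least $\delta_0>0$ from $t$, then
$$n_t\ge\frac1D\ln\frac{\min(\delta_0,\Delta_t)}{\kappa(1-\Delta_t)},$$
however many systems there are and however far they are driven.

For the two versions of [1], condition (3) reads
$$(1-\phi)e^{-Dn_B}+(1-\theta)e^{-D(n_A+n_B)}\le\kappa(\theta+\phi-1).$$
Here more testing of A always helps. Suppose that B also meets the goal with confidence at least $\theta$, as in [7], and that $\phi\ge\theta$. The condition then becomes
$$(1-\phi)e^{-Dn_B}+(\phi-\theta)e^{-D(n_A+n_B)}\le\kappa\theta .$$

## 4. Certifying successive releases

Consider the *chain* $o\to0\to1\to\dots\to m$. The arc into version $j$ has doubt $d_j$, and $d_0=1-\theta$ with $0<\theta<1$. Put $G_j=1-d_0-\dots-d_j$, and assume $G_m>0$. In this section $\theta\le c$, so the first version is not already accepted with room to spare.

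### 4.1 The optimal procedure

Define
$$L_0=\ln\frac{1-\theta}{\kappa\theta},\qquad L_j=\ln\Big(1+\frac{d_j}{(1-c)G_j}\Big)\quad(j\ge1),\qquad\Lambda=\sum_{j=0}^mL_j .$$

**Theorem 2.** *Let $\theta\le c$. Among procedures that are sound and complete for every version of the chain, the least expected total mileage under $P_\epsilon$ is exactly $\Lambda/D$. It is attained by taking the versions in order and certifying version $j$ when it passes the credit test with threshold $L_j$. On a failure-free record this takes $\Lambda/b$ miles. Moreover,*
$$\Lambda\le L_0+\frac1{1-c}\ln\frac{\theta}{G_m}.\tag{4}$$

The proof is in Appendix B. Bound (4) depends on the total doubt, but not on the number of releases.

### 4.2 The cost of conditioning on the whole record

Suppose each version $i$ has driven $n_i$ failure-free miles. Put $\bar N_j=n_0+\dots+n_j$ and $\bar N_{-1}=0$. The worst-case posterior odds against version $m$ are

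$$R(n)=\frac1{G_m}\sum_{i=0}^md_i\exp\big(a\bar N_{i-1}-b(\bar N_m-\bar N_{i-1})\big).\tag{5}$$

For $m=1$ this is Theorem 2 of [1]. The routine extension is checked in Appendix B.

The factor $e^{a\bar N_{i-1}}$ is the "too good to be true" penalty. A long clean record favours the scenario in which the early versions had rate $p_l$ and a regression followed. The credit test escapes this penalty because every rate in $[p_l,\epsilon]$ passes it with probability one.

For $\gamma\ge0$, define $u_{-1}=1$ and

$$\kappa G_ju_j=\sum_{i=0}^jd_iu_{i-1}^{1+\gamma},\qquad\mathcal N_m(\gamma)=\frac{\ln u_m}{b}.\tag{6}$$

For $\gamma>0$, define also

$$g^*(\gamma)=\big(\theta^{-\gamma}+\kappa^{1+\gamma}(1-\theta)^{-\gamma}\big)^{-1/\gamma}\in(0,\theta).$$

**Theorem 3.** *Let $\theta\le c$. Suppose the versions are driven in order, and each is certified by CBI on the whole record before the next is driven.*

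*(a) The least total mileage of a failure-free record that allows this is $\mathcal N_m(a/b)$. On any record, with or without failures, the total mileage is at least $\mathcal N_m(\gamma')$, where*
$$\gamma'=\frac{(\sqrt\epsilon-\sqrt{p_l})^2}{2b}.$$

*(b) Fix $\gamma>0$ and $g\in(0,\theta)$. Let $d_j=(\theta-g)/m$ for $j\ge1$, so that $G_m=g$. Write $g^*=g^*(\gamma)$. As $m\to\infty$,*

$$\mathcal N_m(\gamma)\to\frac1{b\gamma}\ln\frac{\kappa}{(g/g^*)^\gamma-1}\qquad\text{if }g>g^*,$$

$$\frac{\ln\mathcal N_m(\gamma)}{m}\to\frac{g^*-g}{\theta-g}\,\ln(1+\gamma)\qquad\text{if }g<g^*.$$

The proof is in Appendix C. When $g<g^*(a/b)$, CBI needs exponentially many failure-free miles, while the procedure of Theorem 2 needs a bounded number. When $g<g^*(\gamma')$, no pattern of failures avoids exponential growth.

### 4.3 Numerical examples

**Q2: How much doubt can accumulate before CBI becomes infeasible?**

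Table 1 gives the threshold. It matters most when the required confidence is high or the goal is close to the bound. With the parameters of [1], namely $c=0.95$ and $p/\epsilon=100$, it is reached only when almost all prior confidence has been spent.

| | $p/\epsilon=2$ | $p/\epsilon=10$ | $p/\epsilon=100$ |
|---|---|---|---|
| $c=0.95$ | 0.878 | 0.588 | 0.006 |
| $c=0.99$ | 0.899 | 0.840 | 0.341 |

*Table 1: The threshold $g^*(a/b)$ for $\theta=0.9$, $p=1.09\times10^{-8}$ and $p_l=10^{-15}$.*

For example, take $p/\epsilon=2$, $c=0.99$, and 50 updates with doubt $0.01$ each. Then $\Lambda\approx50.3$. The optimal procedure takes $9.2\times10^9$ failure-free miles, or $3.0\times10^{10}$ expected miles at the goal.

Here $d_j\ge\kappa G_j$, so (6) gives $\mathcal N_{50}(\gamma)\ge(1+\gamma)^{50}\ln(11)/b$. Hence CBI needs more than $4\times10^{23}$ failure-free miles, and more than $2\times10^{17}$ miles on any record.

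## 5. Testing with fixed budgets

We keep the chain, drop the condition $\theta\le c$, and certify only version $m$. Consider procedures that never drive version $i$ more than $n_i$ miles and that certify with positive probability. Completeness is not required. Let $R^*(n)$ be the infimum of their risks.

Certifying on a failure-free record has risk $R(n)$, so $R^*(n)\le R(n)$.

**Theorem 4.** *(a) $R^*(n)=R(n)$ if and only if $\partial R/\partial n_i\le0$ for every $i$ with $n_i>0$.*

*(b) Let $m=1$ and $d_1>0$, with budgets $n_A,n_B$. Then $R^*\ge d_1e^{-bn_B}/G_1$ for all budgets. For fixed $n_B>0$, as $n_A\to\infty$,*
$$R^*(n_A,n_B)=\frac{e^{-bn_B}}{G_1}\Big(d_1+e^{-Dn_A+o(n_A)}\Big).$$

The proof is in Appendix D. Part (a) says that CBI can be improved only if it would already gain from ignoring some miles.

**Q3: How far can the two-version result of [1] be improved?**

For $m=1$, the derivative in $n_B$ is negative. The derivative in $n_A$ is non-positive exactly when
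$$n_A\le n^\dagger=\frac1{a+b}\ln\frac{b(1-\theta)}{a(1-\phi)}.$$
This is the turning point found in [1]. Their curve is therefore optimal along its whole descending branch, even against adaptive and randomised procedures. Beyond it, CBI's risk grows exponentially in $n_A$, while the optimal risk falls exponentially fast to a floor.

Take their values $\theta=0.9$, $\phi=0.8$, $c=0.95$, $p=100\epsilon=1.09\times10^{-8}$ and $p_l=10^{-15}$. Then $n^\dagger\approx358$ million miles, at which B needs 161 million. No sound procedure can have a budget for B below about 157 million miles, whatever $n_A$ is. At $n_A=10^{11}$, CBI requires 1,167 million.

## 6. Potential fallacies in using these results

*a) A certificate is not a posterior for the whole record.* An assessor who conditions on every recorded mile is still bound by Theorem 3, and may find lower confidence for a particular certified version. Our gains come from changing what is conditioned on. They suit a regulator who needs a guarantee about the systems that a process accepts.

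*b) The procedure must be fixed in advance.* Choosing what to ignore after seeing the data defines a different procedure. So does restarting an unpromising test.

*c) Expected mileage is not a cap.* The credit test may never end on a system that misses the goal. Only Theorem 4 concerns hard limits on mileage.

## 7. Related work

CBI originates in [3]. Besides [1], the closest studies are [4–7], which compute worst-case posteriors for a system before and after a change, under various beliefs about improvement. Muhammad and Salako [8] treat continually learning software, and also find that further successes can weaken assurance. Salako and Muhammad [9] show that coarse failure records can support more optimistic claims than detailed ones.

These studies optimise over priors for given evidence. We also optimise over the procedure. We know of no earlier lower bound over procedures for these beliefs, and no earlier threshold like that of Theorem 3.

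Conditioning on acceptance is the posterior consumer's risk of Bayesian assurance testing [10], which we require for a class of priors. It is known that conditioning can widen imprecise probabilities [14], and that ignoring information can then help [15].

Several of our tools are standard. The credit test is Wald's [11]. Change-of-measure lower bounds appear in [12], and are applied to frequentist certification from all-zero records in [13]. The prior in Appendix A adapts the nested cuts of shortest-path duality [16]. The constant $D$ is the exponent in Stein's lemma for rates $\epsilon$ and $p$ [18].

## 8. Conclusions & future work

For sound and complete procedures, the value of testing related systems is determined by shortest-path distances between them. Over a series of releases, conditioning on the whole record can be exponentially more expensive than this optimum. With fixed budgets, CBI is optimal precisely when no mile counts against it.

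Three questions remain:

*(i)* the exact value of $R^*$ at finite budgets beyond the turning point;

*(ii)* the growth of $\mathcal N_m$ at $g=g^*$;

*(iii)* the sharp threshold for records that contain failures.

## Appendix A. Proof of Theorem 1

A run at rate $x$ with limit $\ell$ ends in failure with probability $1-e^{-x\ell}$. This is $x$ times its expected length. Summing over runs gives
$$\mathbb E_xK_v=x_v\,\mathbb E_xN_v\tag{A.1}$$
at any almost surely finite stopping point.

**Lemma.** *At a rate $x\le\epsilon$, the credit test with threshold $L$ passes almost surely, after at most $L/D$ expected miles. At a rate $x\ge p$, it passes with probability at most $e^{-L}$.*

*Proof.* The credit is $S=bN-K\ln(p/\epsilon)$. The test consists of runs with limit $(L-S)/b$, so $S\le L$ throughout, and $S=L$ on passing.

Let $x\le\epsilon$, and stop the test after at most $M$ miles. By (A.1),
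$$L\ge\mathbb E S=\big(b-x\ln(p/\epsilon)\big)\mathbb E N\ge D\,\mathbb E N.$$
Letting $M\to\infty$ proves the first claim.

On passing, the function $f(x)=K\ln(x/\epsilon)-(x-\epsilon)N$ is concave, with $f(\epsilon)=0$ and $f(p)=-L$. So $f(x)\le-L$ for $x\ge p$, and (2) gives the second claim. ∎

The proof of the theorem has four stages. The first two prove (a), and the last two prove (b).

*Stage 1: an unfavourable prior.* Fix $p'>p$, and draw $\tau$ uniformly from $[0,1]$. If $\tau<\Delta_t$, give rate $p'$ to the systems in $B_t(\tau)$ and rate $\epsilon$ to the rest. Otherwise give rate $\epsilon$ to all.

An arc $(u,v)$ can be violated only if $\delta(v,t)\le\tau<\delta(u,t)$. This includes the case $u=o$. Since $\delta(u,t)\le d_{uv}+\delta(v,t)$, the prior is admissible. Also, $X_t>p$ exactly when $\tau<\Delta_t$.

*Stage 2: the lower bound.* Fix $\tau<\Delta_t$, and let $x$ be the corresponding rates. Put $D'=p'-\epsilon-\epsilon\ln(p'/\epsilon)>0$. By completeness, (2), Jensen's inequality and (A.1),
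$$P_x(C_t)\ge\exp\Big(-D'\sum_{v\in B_t(\tau)}\mathbb E_\epsilon N_v\Big)\ge\exp\Big(-D'\sum_{v\in B_t(\tau)}n_v\Big).$$
Soundness requires the integral of the left side over $\tau\in[0,\Delta_t)$ to be at most $\kappa(1-\Delta_t)$. Letting $p'\downarrow p$ gives (3).

*Stage 3: the procedure.* Put $n'_v=n_v+\eta/2$. Then (3) is strict for $n'$. Choose $H>0$ such that
$$I_t(n')+e^{-H}\le\kappa(1-\Delta_t)\qquad\text{for all }t\in T.$$

Give each $v$ the credit test with threshold $Dn'_v$, and abandon that test after $M$ miles. If all the tests pass, certify all the targets. Otherwise give each target a fresh credit test with threshold $H$, interleaving the runs, and certify each target that passes.

By the Lemma, $t$ is certified almost surely whenever $X_t\le\epsilon$. Suppose all rates are at most $\epsilon$. By Markov's inequality, the second round occurs with probability at most $\sum_un'_u/M$. The expected mileage on $v$ is therefore at most
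$$n'_v+\frac HD\cdot\frac{\sum_un'_u}{M},$$
which is at most $n_v+\eta$ for large $M$.

*Stage 4: soundness.* Let $Z\subseteq V$ be a random set, independent of everything else. It contains each $v$ independently with probability $1-e^{-Dn'_v}$. At rates $x$, all first-round tests pass with probability at most
$$\prod_{v:\,x_v>p}e^{-Dn'_v}=Pr(x_v\le p\text{ for all }v\in Z).$$

Now take any admissible prior. For fixed $Z$, consider the event that $X_t>p$ while $X_v\le p$ for all $v\in Z$. It implies $X_t>X_v$ for every $v\in Z\cup\{o\}$. By (1), its probability is at most $\min_{v\in Z\cup\{o\}}\delta(v,t)$. Hence

$$\begin{aligned}Pr(C_t,X_t>p)&\le e^{-H}+\mathbb E\min_{v\in Z\cup\{o\}}\delta(v,t)\\&=e^{-H}+\int_0^{\Delta_t}Pr\big(Z\cap B_t(\tau)=\emptyset\big)\,d\tau\\&=e^{-H}+I_t(n')\le\kappa(1-\Delta_t).\end{aligned}$$

Finally, (1) gives $Pr(C_t,X_t\le p)\ge Pr(X_t\le\epsilon)\ge1-\Delta_t$. ∎

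## Appendix B. Proof of Theorem 2 and formula (5)

We use three observations about the chain.

- **(O1)** With probability at least $G_j$, no arc up to version $j$ is violated. Then $X_0,\dots,X_j\le\epsilon$.
- **(O2)** If $X_j>p$, let $i$ be the least index such that $X_i,\dots,X_j$ all exceed $p$. The arc into $i$ is then violated, so each value of $i$ has probability at most $d_i$.
- **(O3)** Suppose positive numbers $U_j$ satisfy $U_{-1}=1$ and $\kappa G_jU_j\ge\sum_{i\le j}d_iU_{i-1}^{1+\gamma}$ for all $j\ge0$. Then $U_j\ge u_j$, by induction on $j$.

Subtracting consecutive equations in (6) gives

$$u_0=\frac{1-\theta}{\kappa\theta},\qquad\frac{u_j}{u_{j-1}}=1+\frac{d_j}{G_j}\Big(1+\frac{u_{j-1}^\gamma}{\kappa}\Big)\quad(j\ge1).\tag{B.1}$$

When $\theta\le c$, the sequence is non-decreasing and at least $1$. For $\gamma=0$ it is $u_j=e^{L_0+\dots+L_j}$, because $1+1/\kappa=1/(1-c)$.

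*Stage 1: the lower bound.* We may assume that the expected mileages $n_i$ are finite. For the chain, $1-\Delta_j=G_j$ and
$$I_j(n)=\sum_{i\le j}d_ie^{-D(n_i+\dots+n_j)}.$$
By Theorem 1(a), the numbers $U_j=e^{D(n_0+\dots+n_j)}$ satisfy (O3) with $\gamma=0$. Thus $D\sum_in_i\ge\Lambda$.

*Stage 2: attainment.* The stated procedure certifies $j$ only if versions $0,\dots,j$ all pass. By the Lemma, (O2) and (6) with $\gamma=0$,
$$Pr(C_j,X_j>p)\le\sum_{i\le j}d_ie^{-(L_i+\dots+L_j)}=\kappa G_j.$$
By the Lemma and (O1), $Pr(C_j,X_j\le p)\ge G_j$. So the procedure is sound. The Lemma also shows that it is complete, with expected mileage at most $\Lambda/D$.

*Stage 3: bound (4).* Bernoulli's inequality gives, for $j\ge1$,
$$L_j\le\frac{\ln(1+d_j/G_j)}{1-c}=\frac{\ln(G_{j-1}/G_j)}{1-c}.$$
The sum telescopes. ∎

*Formula (5).* In case $i$ of (O2), the failure-free record has likelihood at most $\exp(-p_l\bar N_{i-1}-p(\bar N_m-\bar N_{i-1}))$. On the event in (O1), it has likelihood at least $e^{-\epsilon\bar N_m}$. So the odds are at most $R(n)$.

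For the converse, let $x^{(i)}$ give rate $p_l$ to the versions before $i$, and rate $p$ to the others. Put mass $G_m$ on $(\epsilon,\dots,\epsilon)$ and mass $d_i$ on each $x^{(i)}$, with $p$ replaced by $p'>p$. Scenario $i$ violates only the arc into $i$, so this prior is admissible. Its odds tend to $R(n)$ as $p'\downarrow p$. It meets every belief with equality, as the formulation in [1] requires. ∎

## Appendix C. Proof of Theorem 3

*Stage 1: failure-free records.* Put $U_j=e^{b\bar N_j}$. By (5), CBI certifies every version exactly when these numbers satisfy the inequalities of (O3) with $\gamma=a/b$. The least solution is $u_j$. It is non-decreasing and at least $1$, so it corresponds to non-negative mileages. This proves the first claim of (a).

*Stage 2: arbitrary records.* Let $\bar K_j,\bar N_j$ be the total failures and miles of versions $0,\dots,j$. Define
$$\ell_j(x)=\bar K_j\ln(x/p)+(p-x)\bar N_j,\qquad Z_j=\min\{\ell_j(p_l),\ell_j(\epsilon)\},$$
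with $\ell_{-1}=Z_{-1}=0$. Let $q=\sqrt{p_l\epsilon}$.

To challenge the certificate for version $j$, use the following admissible prior. With probability $G_j$, all rates equal whichever of $p_l,\epsilon$ attains $Z_j$. With probability $d_i$, for $i\le j$, the rates are $q$ before version $i$ and $p'$ from version $i$ onwards.

Divide the likelihoods by that of constant rate $p$, and let $p'\downarrow p$. CBI can certify $j$ only if
$$\sum_{i\le j}d_ie^{\ell_{i-1}(q)}\le\kappa G_je^{Z_j}.$$

We have $Z_j\le\ell_j(\epsilon)\le b\bar N_j$. Therefore
$$\ell_j(q)=\tfrac12\big(\ell_j(p_l)+\ell_j(\epsilon)\big)+\gamma'b\bar N_j\ge(1+\gamma')Z_j.$$
So $U_j=e^{Z_j}$ satisfies (O3) with $\gamma=\gamma'$. It follows that $b\bar N_m\ge Z_m\ge b\,\mathcal N_m(\gamma')$, which completes (a).

*Stage 3: above the threshold.* Put $d=(\theta-g)/m$ and $W_j=\kappa G_ju_j$. By (6),
$$W_0=1-\theta,\qquad W_j=W_{j-1}+d\Big(\frac{W_{j-1}}{\kappa G_{j-1}}\Big)^{1+\gamma}.$$
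This is Euler's scheme, with $G$ decreasing from $\theta$ in steps of $d$, for
$$\frac{dW}{dG}=-\Big(\frac W{\kappa G}\Big)^{1+\gamma}.$$

Along the solution, $\kappa^{1+\gamma}W^{-\gamma}+G^{-\gamma}$ is constant and equals $(g^*)^{-\gamma}$. So the solution exists for $G\in(g^*,\theta]$, and $u(G)=W/(\kappa G)$ satisfies
$$u(G)^{-\gamma}=\frac{(G/g^*)^\gamma-1}{\kappa}.\tag{C.1}$$

Euler's scheme converges uniformly on a compact interval whenever the solution exists there and the right-hand side is continuously differentiable near its graph [17]. This proves the case $g>g^*$.

*Stage 4: below the threshold.* Let $g<g^*$, and fix $g_1\in(g^*,\theta)$. Let $j_1$ be the last index with $G_{j_1}\ge g_1$. By Stage 3, $u_{j_1}\to u(g_1)$. Also,
$$\frac{m-j_1}m\to\frac{g_1-g}{\theta-g}.$$

For the upper bound, (B.1) gives $u_j\le Au_{j-1}^{1+\gamma}$ with $A=1+(1+1/\kappa)/g$. Hence
$$\ln u_m\le(1+\gamma)^{m-j_1}\big(\ln u_{j_1}+\gamma^{-1}\ln A\big).\tag{C.2}$$

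For the lower bound, put $h=d/\kappa$ and $z_j=u_j^{-\gamma}$. Take $m$ large enough that $h\le1$. By (B.1),
$$z_j\le z_{j-1}(1+h/z_{j-1})^{-\gamma}.$$
Concavity gives $1-(1+y)^{-\gamma}\ge(1-2^{-\gamma})y$ for $y\in[0,1]$. So while $z\ge h$, each step reduces $z$ by at least $(1-2^{-\gamma})h$. Once $z<h$, one more step gives $z\le2^{-\gamma}h$. This happens by an index $j_2$ with
$$j_2-j_1\le\frac{\kappa z_{j_1}}{(1-2^{-\gamma})(\theta-g)}\,m+2.$$

By (C.1), the limit of $z_{j_1}$ tends to $0$ as $g_1\downarrow g^*$. Thus $j_2<m$ when $g_1$ is close to $g^*$ and $m$ is large.

The numbers $w_j=h/z_j$ satisfy $w_j\ge w_{j-1}^{1+\gamma}$ and $w_{j_2}\ge2^\gamma$. Therefore
$$\ln u_m\ge\gamma^{-1}\ln w_m\ge(1+\gamma)^{m-j_2}\ln2.\tag{C.3}$$
Take logarithms in (C.2) and (C.3), and divide by $m$. Letting $m\to\infty$ and then $g_1\downarrow g^*$ gives the stated rate. ∎

## Appendix D. Proof of Theorem 4

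A procedure with budgets $n$ can be simulated after driving all the budgeted miles. Given the failure counts $k=(k_i)$, the failure positions do not depend on the rates. Its probability of certifying is therefore

$$P_x(C)=\sum_k\psi(k)\,\pi_x(k),\qquad\pi_x(k)=\prod_i\operatorname{Po}(k_i;n_ix_i),$$

for some $\psi$ with values in $[0,1]$. Here $\operatorname{Po}(\cdot\,;\lambda)$ is the Poisson mass function. Conversely, every such $\psi$ defines a procedure.

The function $P_x(C)$ is continuous in $x$. In lower bounds we may therefore place unsafe rates at $p$, as limits of $p'>p$.

*Stage 1: part (a).* If $n_i>0$ and $\partial R/\partial n_i>0$, using slightly fewer miles of version $i$ gives a risk below $R(n)$.

Now assume the derivative condition. Take the scenarios $x^{(j)}$ of Appendix B. Let $J$ be a random index with
$$Pr(J=j)=\frac{d_j}{G_mR}\exp\Big(\sum_in_i\big(\epsilon-x_i^{(j)}\big)\Big).$$
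These probabilities sum to one, by (5). Put $f_i(j)=x_i^{(j)}/\epsilon$. Then
$$\partial R/\partial n_i=\epsilon R\,\big(1-\mathbb Ef_i(J)\big),$$
so $\mathbb Ef_i(J)\ge1$ whenever $n_i>0$.

Each $f_i$ is positive and non-increasing in $j$, and so is any product of them. Chebyshev's inequality states that $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ for two non-increasing functions of one random variable. Applying it repeatedly gives, for every possible $k$,

$$\frac{\sum_jd_j\pi_{x^{(j)}}(k)}{G_m\pi_\epsilon(k)}=R\;\mathbb E\prod_if_i(J)^{k_i}\ge R\prod_i\big(\mathbb Ef_i(J)\big)^{k_i}\ge R.$$

Multiply by $\psi(k)\pi_\epsilon(k)$ and sum over $k$. Every procedure has risk at least $R$.

*Stage 2: the lower bounds in (b).* Write $G=G_1$. Take a procedure with finite risk $\rho$. Put $Q=\rho Ge^{bn_B}$ and
$$\alpha(x)=P_{(x,p)}(C)=\sum_kw_k\operatorname{Po}(k;n_Ax),\qquad w_k\in[0,1].$$
The likelihood ratio of rate $\epsilon$ to rate $p$ on version B is at most $e^{bn_B}$. So $P_{(\epsilon,\epsilon)}(C)\le e^{bn_B}\alpha(\epsilon)$.

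For $x\in[p_l,\epsilon]$, put masses $G,d_1,d_0$ on $(\epsilon,\epsilon)$, $(x,p)$ and $(p,p)$. This prior shows that
$$d_1\alpha(x)+d_0\alpha(p)\le Q\,\alpha(\epsilon).\tag{D.1}$$
Taking $x=\epsilon$ gives $Q-d_1\ge d_0\alpha(p)/\alpha(\epsilon)$. In particular $Q\ge d_1$, which is the floor.

For the rate we may assume $Q\le2d_1$, since otherwise $Q-d_1>d_1$. Let $\bar k$ be the mean of the distribution $w_k\operatorname{Po}(k;n_A\epsilon)/\alpha(\epsilon)$. Jensen's inequality gives, for all $x>0$,
$$\frac{\alpha(x)}{\alpha(\epsilon)}\ge\exp\big(\bar k\ln(x/\epsilon)-n_A(x-\epsilon)\big).\tag{D.2}$$

Take $x=\epsilon e^{-s}$ with $s=n_A^{-1/2}$. For large $n_A$ this lies in $[p_l,\epsilon]$, so (D.1) bounds the left side of (D.2) by $2$. Hence
$$\bar k\ge n_A\epsilon(1-s/2)-\frac{\ln2}s=n_A\epsilon-O(\sqrt{n_A}).$$
Using (D.2) at $x=p$ now gives
$$Q-d_1\ge d_0e^{-Dn_A-O(\sqrt{n_A})},$$
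uniformly over procedures.

*Stage 3: the upper bound in (b).* Fix $\xi>\epsilon$ so close to $\epsilon$ that $\xi'=2\xi-\epsilon$ satisfies
$$\xi'<p,\qquad e^{n_B(\xi'-\epsilon)}<1+d_1/G.$$
Put $N=n_A+n_B$ and $r=\lfloor\xi N\rfloor$.

If B has no failures and A has $k\le r$ failures, certify with probability $(N/n_A)^{k-r}$. Otherwise do not certify. Then
$$P_{(x,y)}(C)=\beta e^{-n_By}h(x),\qquad h(x)=e^{n_Bx}F(x),$$
where $\beta=(N/n_A)^{-r}$ and $F(x)=\sum_{k\le r}\operatorname{Po}(k;Nx)$.

We have
$$(\ln h)'(x)=n_B-\frac{N\operatorname{Po}(r;Nx)}{F(x)}.$$
This is non-increasing in $x$, because $F(x)/\operatorname{Po}(r;Nx)=\sum_{k\le r}(r!/k!)(Nx)^{k-r}$ is non-increasing. So $h$ is log-concave.

Poisson tail bounds give $F(\epsilon)\to1$, $N\operatorname{Po}(r;N\epsilon)\to0$ and $F(\xi')\to0$. For large $n_A$, therefore, $(\ln h)'(\epsilon)>0$ and $h(\xi')<h(\epsilon)$. Consequently $h$ increases on $(0,\epsilon]$ and decreases on $[\xi',\infty)$. For large $n_A$ we also have
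$$\sup h\le e^{n_B\xi'}\le(1+d_1/G)\,h(\epsilon).$$

Take any admissible prior for the rates $(X,Y)$ of A and B. Let $\mu$ be the probability that both arcs are violated. With probability at least $G+\mu$, neither is violated, so that $Y\le X\le\epsilon$. On that event the probability of certifying is at least $\beta F(\epsilon)=\beta e^{-n_B\epsilon}h(\epsilon)$.

The event $Y>p$ splits into three cases:

- $Y>X$ and $X\le\epsilon$. This has probability at most $d_1-\mu$, and $h(X)\le h(\epsilon)$.
- $Y>X>\epsilon$. This has probability at most $\mu$, and $h(X)\le(1+d_1/G)h(\epsilon)$.
- $X\ge Y$. This has probability at most $d_0$, and $h(X)\le h(p)$.

The odds are therefore at most
$$e^{-bn_B}\,\frac{d_1(1+\mu/G)+d_0h(p)/h(\epsilon)}{G+\mu}\le\frac{e^{-bn_B}}G\Big(d_1+d_0\frac{h(p)}{h(\epsilon)}\Big).$$

Finally, $h(p)/h(\epsilon)=O(F(p))$, and Chernoff's bound gives
$$F(p)\le\exp\big(-N(p-\xi-\xi\ln(p/\xi))\big).$$
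Letting $n_A\to\infty$ and then $\xi\downarrow\epsilon$ gives the exponent $D$. ∎
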